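\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{On the largest sign-independent domain of attraction of discrete-time polynomial systems on hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui, Zhang, Jard\'on-Kojakhmetov and Cao derived a conservative region of attraction for a discrete-time polynomial system from the absolute values of its tensors. We replace it by the largest region that these absolute values can guarantee. Assume that the absolute pairwise matrix has spectral radius $1-\gamma<1$ and that a connectivity condition weaker than theirs holds. We give explicit inner estimates that converge geometrically to this region. For rational data of bit length $L$, we compute the largest box of prescribed shape in it, to relative accuracy $\eps$, in time $\gamma^{-1}\poly(L,\log(1/\eps))$. If the absolute pairwise matrix is symmetric or has all diagonal entries at least $1/2$, time $\poly(L,1/\eps)$ suffices, however small $\gamma$ is. Under the strong exponential time hypothesis, the exponent of $\gamma$ in the first bound is optimal. Unless $\mathrm P=\mathrm{NP}$, the second bound fails for general pairwise matrices, and its $1/\eps$ cannot be replaced by $\log(1/\eps)$ in the symmetric case.
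\end{abstract}

\begin{IEEEkeywords}
Hypergraphs, Polynomial systems, Nonnegative tensors, Domain of attraction, Stability, Computational complexity
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{G}{roup} interactions in epidemics, ecology and chemistry lead to polynomial dynamics whose coefficients are the weights of a hypergraph \cite{bick,cisneros}. The pairwise weights determine the linearization at an extinction state. How large a perturbation that state survives depends on the higher-order weights too, and one would like to read this from the parameters of the network.

For discrete-time systems, Cui, Zhang, Jard\'on-Kojakhmetov and Cao \cite[Theorems 2 and 3]{cui} obtained a box of attracted states from the absolute values of the tensors. They assume that all nonzero tensors are irreducible. They also need either a common Perron-Z-eigenvector or absolute pairwise row sums below one. Sharp regions are known for orthogonally decomposable tensors \cite{chen}, also with a linear term that shares their eigenbasis \cite{odeco}. The recent framework \cite{framework} gives sufficient conditions for non-homogeneous systems in continuous time. For general systems there are exact descriptions by Lyapunov or value functions \cite{balint,serry} and convergent semidefinite hierarchies \cite{henrion}. These do not provide running times polynomial in the dimension, and related continuous-time questions are NP-hard \cite{ahmadi}.

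Taking absolute values produces a monotone system. For such systems, attraction is classically certified by an invariant box \cite{kozlov,ruffer}, which can be smaller than the best box by an arbitrary factor (Section~\ref{sec:ex}). Polynomials with nonnegative coefficients are also convex in logarithmic coordinates \cite{akian}. Polynomial-time algorithms are known for some of their static quantities, such as tensor spectral radii \cite{friedland} and extinction probabilities \cite{esy}. A domain of attraction, in contrast, depends on a transient that may be exponentially long in the size of the data.

\emph{Contributions.} We study the set $\D$ of states that are attracted to the origin for every choice of signs of the weights. No estimate based on absolute values can exceed $\D$. Assume that the absolute pairwise matrix is Schur stable and that Assumption~\ref{ass} holds; both follow from the hypotheses under which \cite{cui} obtains its boxes. First, we approximate all of $\D$ from inside at an explicit geometric rate (Theorem~\ref{thm:rate}). Second, we give two algorithms for the largest box of prescribed shape in $\D$ (Theorem~\ref{thm:alg}, the main result). One of them is a fully polynomial approximation scheme for undirected pairwise networks and for Euler discretizations with a small step (Corollary~\ref{cor:fptas}). Third, we prove conditional lower bounds that complement both algorithms (Theorem~\ref{thm:hard}). To our knowledge these three theorems are new. For nonnegative tensors our box is the largest one in the true domain of attraction. For one fixed signed system, the true domain may be larger than $\D$.

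\emph{Notation:} Inequalities, absolute values and geometric means $x^\theta y^{1-\theta}$ of vectors are entrywise, and $x<y$ is strict in every entry. We write $\one$ for the all-ones vector, $e_j$ for the unit vectors and $\|\cdot\|$ for the maximum norm or its induced norm. For $\delta>0$, put $\|x\|_\delta=\max_j|x_j|/\delta_j$. The $t$-th iterate of a map $F$ is $F^t$, and $\poly$ stands for a polynomial with absolute constants.

\section{Preliminaries on tensors and hypergraphs}
A tensor $A\in\R^{[i+1,n]}$, of order $i+1$ and dimension $n$, acts by
\[
(Ax^i)_p=\sum_{j_1,\dots,j_i=1}^nA_{pj_1\cdots j_i}x_{j_1}\cdots x_{j_i}.
\]
Its entries are the weights of hyperedges with tail $p$ and heads $j_1,\dots,j_i$. It is \emph{irreducible} if, for every nonempty proper set $I$ of nodes, some nonzero entry has its tail in $I$ and all its heads outside $I$.

An irreducible nonnegative matrix has positive left and right eigenvectors for its spectral radius. A nonnegative $n\times n$ matrix $M$ is \emph{primitive} if some power is positive, and then $M^{n^2}>0$ by Wielandt's bound. We also use the following inequality, which goes back to Dmitriev and Dynkin.

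\begin{lemma}[\cite{kellogg}]\label{lem:ks}
Let $\mu$ be an eigenvalue of a nonnegative $n\times n$ matrix with spectral radius $\rho$. If $n\le2$, then $\mu$ is real. Otherwise $\operatorname{Re}\mu+|\operatorname{Im}\mu|\tan(\pi/n)\le\rho$.
\end{lemma}

\section{Discrete-time polynomial dynamical systems on hypergraphs}
As in \cite{cui}, consider
\begin{equation}\label{eq:sys}
x^+=f(x)=A_dx^d+\dots+A_2x^2+A_1x,
\end{equation}
with $A_i\in\R^{[i+1,n]}$, $d\ge2$ and $A_d\ne0$. Put
\[
M=|A_1|,\quad G(x)=\sum_{i=2}^d|A_i|x^i,\quad F(x)=Mx+G(x).
\]
Let $\rho$ be the spectral radius of $M$ and let $\gamma=1-\rho$. Let $a$ be the minimum of $1$ and all nonzero entries of the $|A_i|$.

The map $F$ preserves order on the nonnegative orthant, and $|f^t(x)|\le F^t(|x|)$. For $x,y\ge0$ and $s,\theta\in[0,1]$,
\begin{gather}
G(sx)\le s^2G(x),\qquad s^dF(x)\le F(sx)\le sF(x),\label{eq:scale}\\
F(x^\theta y^{1-\theta})\le F(x)^\theta F(y)^{1-\theta},\label{eq:holder}
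\end{gather}
where \eqref{eq:holder} is H\"older's inequality. Our objects of study are
\begin{align*}
\D&=\{x\in\R^n:F^t(|x|)\to0\},\\
V(x)&=\inf\{s>0:x/s\in\D\}.
\end{align*}
For $x\ge0$ we have $x\in\D$ if and only if $F(x)\in\D$. The quantitative results use the following condition.

\begin{assumption}\label{ass}
Either (a) $M$ is primitive, or (b) $M$ is zero or irreducible, and $G(e_j)\ne0$ for every $j$.
\end{assumption}

\begin{remark}
If all nonzero $A_i$ are irreducible, as in \cite{cui}, then (b) holds. Indeed, taking for $I$ the complement of $\{j\}$ gives a nonzero entry $(A_d)_{pj\cdots j}$. Thus irreducibility forces hyperedges with repeated heads. Case (a) places no condition on the higher-order hyperedges.
\end{remark}

\section{Discrete-time polynomial systems on uniform hypergraphs}
With a single tensor, $\log V$ is the classical escape rate of a homogeneous map \cite{hubbard}. We record the resulting bounds as a model for the general case.

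\begin{prop}
Let $f(x)=A_dx^d$ satisfy Assumption~\ref{ass}. Put $b_0=\min_j\|F(e_j)\|^{1/(d-1)}$ and $b_1=\|F(\one)\|^{1/(d-1)}$. Then, for all $x$ and $t\ge0$,
\[
b_0\|F^t(|x|)\|\le V(x)^{d^t}\le b_1\|F^t(|x|)\|.
\]
\end{prop}
\begin{proof}
For $x\ge0$ we have $b_0^{d-1}\|x\|^d\le\|F(x)\|\le b_1^{d-1}\|x\|^d$. Hence $\D$ lies between the open cubes of radii $1/b_1$ and $1/b_0$, which is the claim for $t=0$. Since $F(x/s)=F(x)/s^d$, we have $V(F(x))=V(x)^d$, and the rest follows.
\end{proof}

\begin{remark}
A pairwise term destroys the identity $V\circ F=V^d$ and allows slow transients. The next section finds an inequality to replace it.
\end{remark}

\section{Discrete-time polynomial systems on non-uniform hypergraphs}
Suppose $\rho<\beta<1$, and set
\begin{equation}\label{eq:delta}
w=(\beta I-M)^{-1}\one,\qquad\delta=w/\max\{1,\|G(w)\|\}.
\end{equation}
Then $\delta>0$. Writing $\delta=sw$, we get $F(\delta)\le\beta\delta-s\one+s^2G(w)\le\beta\delta$. By \eqref{eq:scale},
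\begin{equation}\label{eq:decay}
\|F^t(|x|)\|_\delta\le\beta^t\|x\|_\delta\quad\text{if }\|x\|_\delta\le1.
\end{equation}
Any other $\delta>0$ with $F(\delta)\le\beta\delta$ serves equally well in this section. Define
\[
\D_t=\{x\in\R^n:F^t(|x|)<\delta\}.
\]
The first theorem collects consequences of the comparison principle and of logarithmic convexity, both standard \cite{kozlov,ruffer,akian}.

\begin{thm}\label{thm:exact}
If $\rho\ge1$, then $\D$ is not a neighborhood of the origin. If $\rho<1$, the origin of \eqref{eq:sys} is asymptotically stable, and:
\begin{enumerate}
\item $\D=\{V<1\}$ is the increasing union of the open sets $\D_t$.
\item A point lies in $\D$ if and only if its trajectory tends to zero for every choice of signs of the tensor entries.
\item $V$ is absolutely homogeneous and nondecreasing in $|x|$. For $x,y\ge0$, it satisfies $V(x^\theta y^{1-\theta})\le V(x)^\theta V(y)^{1-\theta}$.
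\item If $V(x)\le1$, then $V(f(x))\le V(F(|x|))\le V(x)$.
\end{enumerate}
\end{thm}
\begin{proof}
If $\rho\ge1$, every nonnegative eigenvector $x$ of $M$ for $\rho$, however small, has $F^t(x)\ge x$. Now let $\rho<1$. Stability follows from \eqref{eq:decay}.

The same bound shows that the $\D_t$ increase to $\D$, so $\D$ is open. Also $x\in\D$ and $|y|\le|x|$ imply $y\in\D$. This gives 1) and the monotonicity of $V$. Homogeneity is immediate. By \eqref{eq:holder}, the nonnegative part of $\D$ is closed under geometric means, which completes 3).

For 2), a change of signs leaves $F$ unchanged, so points of $\D$ are always attracted. Given $x\notin\D$, take a diagonal sign matrix $S$ with $Sx=|x|$. The map $y\mapsto SF(Sy)$ arises from a choice of signs, and its trajectory $SF^t(|x|)$ does not tend to zero.

For 4), let $x\ge0$ and $s>V(x)$. Then $F(x/s)\in\D$, and $F(x)\le\max\{s,s^d\}F(x/s)$ by \eqref{eq:scale}. Let $s\downarrow V(x)$.
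\end{proof}

The boxes of \cite{cui} depend only on the $|A_i|$, so they lie in $\D$. We now quantify how fast the $\D_t$ fill $\D$.

\begin{thm}\label{thm:rate}
Let $\rho<1$ and let Assumption~\ref{ass} hold. Put
\[
R_0=a^{-2n^2-1},\qquad R=\max\{2,R_0/\min\nolimits_j\delta_j\},
\]
and take an integer $\tau\ge2\ln R/(1-\beta)$. Then $\|x\|<R_0$ on $\D$, and $V(x)\le1$ implies
\begin{equation}\label{eq:square}
V(F^\tau(|x|))\le V(x)\max\{V(x),1/R\}.
\end{equation}
Consequently, for every integer $j\ge0$,
\begin{equation}\label{eq:rate}
R^{-2^{-j}}\D\subseteq\D_{j\tau}\subseteq\D.
\end{equation}
\end{thm}
\begin{proof}
We may take $x\ge0$. Suppose $\|x\|\ge R_0$. In case (b), $\|F(x)\|\ge a\|x\|^2\ge\|x\|$. In case (a), $F^{n^2}(x)\ge a^{n^2}\|x\|\one\ge\one$, so
\[
\|F^{n^2+1}(x)\|\ge a^{2n^2+1}\|x\|^2\ge\|x\|.
\]
In both cases $x\notin\D$. Together with $\D_0\subseteq\D$, this gives
\begin{equation}\label{eq:norms}
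\|x\|_\delta/R\le V(x)\le\|x\|_\delta.
\end{equation}

If $V(x)\le1/R$, then $\|x\|_\delta\le1$. Since $\beta^\tau\le R^{-2}$, the bounds \eqref{eq:decay} and \eqref{eq:norms} give $V(F^\tau(x))\le V(x)/R$.

If $V(x)=R^{-\theta}$ with $\theta\in[0,1]$, we interpolate as in Hadamard's three-circles theorem. Put $y=x/V(x)$, so that $x=(y/R)^\theta y^{1-\theta}$. By \eqref{eq:holder}, Theorem~\ref{thm:exact} and the previous case,
\[
V(F^\tau(x))\le V(F^\tau(y/R))^\theta\,V(F^\tau(y))^{1-\theta}\le R^{-2\theta}.
\]
This proves \eqref{eq:square}. If $V(x)<R^{-2^{-j}}$, then $j$ applications of \eqref{eq:square} give $V(F^{j\tau}(x))<1/R$. By \eqref{eq:norms}, $x\in\D_{j\tau}$.
\end{proof}

\section{Computing the largest box}
For $\xi>0$, the largest $r$ with $\{|x|<r\xi\}\subseteq\D$ is $r(\xi)=1/V(\xi)$. The input consists of a rational $\xi>0$ and the list of nonzero tensor entries, which are rational and have their indices written out. Its bit length is $L$, so $n,d\le L$. The accuracy $\eps\le1/2$ is a power of two. Time is counted in bit operations.

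\begin{thm}\label{thm:alg}
Let $\rho<1$ and let Assumption~\ref{ass} hold. A rational $\hat r$ with $(1-\eps)r(\xi)\le\hat r<r(\xi)$ can be computed deterministically
\begin{enumerate}
\item in time $\gamma^{-1}\poly(L,\log(1/\eps))$;
\item in time $\poly(L,\kappa,1/\eps)$, given an integer $\kappa\ge1$ such that every eigenvalue $\mu$ of $M$ satisfies
\begin{equation}\label{eq:kappa}
|1-\mu^2|\le\kappa(1-|\mu|^2).
\end{equation}
\end{enumerate}
\end{thm}

In part 2) there is no time to follow a trajectory. Instead we compute Taylor coefficients of a long iterate, an idea that Braverman used at parabolic points in one variable \cite{braverman}. We also borrow polynomial approximation on geometric time meshes from $hp$ methods \cite{schoetzau}. Carleman linearization, used for quantum fast-forwarding of weakly nonlinear equations in \cite{li}, enters only our analysis, since its matrix is exponentially large. Positivity is what lets the truncation work up to the boundary of $\D$.

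\subsection{Reduction to a test and proof of part 1)}
Call a positive number \emph{moderate} if the absolute value of its logarithm is at most $\poly(L,\log(1/\eps))$. All such bounds below are explicit, so the algorithms may use them. Since $1/\gamma\le\|(I-M)^{-1}\|\le2^{\poly(L)}$, the gap $\gamma$ is moderate.

Choose the first $\beta$ among $1/2,3/4,7/8,\dots$ that exceeds $\rho$, that is, for which $\beta I-M$ has a nonnegative inverse. Then $1-\beta\ge\gamma/2$, and $\delta$ from \eqref{eq:delta} and $R$ have length $\poly(L)$. Put $\eta=\eps/8$ and $\lambda=1-\eta$. Theorem~\ref{thm:rate} provides $T\ge1$ with
\begin{equation}\label{eq:T}
\lambda\D\subseteq\D_T,\qquad T\le\gamma^{-1}\poly(L)\log(1/\eta).
\end{equation}

It suffices to have a test for points $x=s\xi$ that
\begin{equation}\label{eq:test}
\text{accepts if }x\in\lambda^2\D,\quad\text{and rejects if }\lambda^2x\notin\D.
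\end{equation}
Indeed, \eqref{eq:norms} places $r=r(\xi)$ in $[s_-,s_+]=[1,R]/\|\xi\|_\delta$. Test the midpoint, and let it replace $s_-$ on acceptance and $s_+$ on rejection. This preserves $\lambda^2s_-<r\le s_+/\lambda^2$. After $O(\log(R/\eta))$ tests we have $s_-\ge\lambda s_+$, and $\hat r=\lambda^2s_-$ lies in $[\lambda^5r,r)$. All tested points have moderate entries of polynomial length.

We need one more estimate when $M\ne0$. Then $M$ is irreducible and $\rho\ge a$. Treating $\rho\ge1/2$ and $\rho<1/2$ separately gives $\ln(1/\rho)\le2\gamma(1+\ln(1/a))$. Hence $\chi=a^n\rho^T$ is moderate. A Perron vector $v$ with $\|v\|=1$ satisfies $v_i\ge av_j$ whenever $M_{ij}>0$, so $v\ge a^n\one$. The same holds for $M^\top$. Therefore
\begin{equation}\label{eq:chi}
M^t\one\ge\chi\one,\quad\one^\top M^t\ge\chi\one^\top\qquad(0\le t\le T).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:alg}, part 1)]
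Iterate $F$ from $y_0=x$ in floating point, rounding upward. There are no subtractions, so mantissas of $O(\log(LT/\eta))$ bits ensure
\[
F(y_t)\le y_{t+1}\le(1+\eta/T)F(y_t).
\]
Reject as soon as $\|y_t\|\ge R_0$. Otherwise accept exactly when $y_T<\delta$. By \eqref{eq:scale} and induction, for $t\le T$,
\[
F^t(x)\le y_t\le F^t\big((1+\eta/T)^tx\big)\le F^t(x/\lambda).
\]
So acceptance implies $x\in\D$. If $x\in\lambda^2\D$, then $x/\lambda\in\D_T$, its orbit stays below $R_0$, and the test accepts. This is \eqref{eq:test}.

It remains to bound the exponents. If $M\ne0$, all entries are moderate by \eqref{eq:chi}. If $M=0$, then $T$ is polynomial by \eqref{eq:T}, and exponents lengthen by $O(\log L)$ bits per step. Either way, a step costs $\poly(L,\log(1/\eps))$.
\end{proof}

\subsection{Proof of part 2)}
If $M=0$, part 1) suffices, so let $M\ne0$. Fix a test point $x$, and expand in a scalar $z$:
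\[
F^t(zx)=\sum_{m\ge1}c_m(t)z^m,\qquad y(t,z)=\sum_{m=1}^Nc_m(t)z^m.
\]
The vectors $c_m(t)$ are nonnegative. They satisfy $c_1(0)=x$, $c_m(0)=0$ for $m\ge2$, and
\begin{equation}\label{eq:rec}
c_m(t+1)=Mc_m(t)+G_m\big(c_1(t),\dots,c_{m-1}(t)\big),
\end{equation}
where $G_m$ is the coefficient of $z^m$ in $G(\sum_lc_lz^l)$. We first show that a low-degree truncation certifies attraction.

\begin{lemma}\label{lem:trunc}
One can choose $N\le\poly(L,1/\eps)$ such that $y(T,1)\le(1+\eta)\delta$ implies $\lambda^2x\in\D$.
\end{lemma}
\begin{proof}
Assume the inequality, and let $t\le T$. By \eqref{eq:rec}, $y(T,1)\ge M^{T-t}y(t,1)$. So \eqref{eq:chi} gives $\|y(t,1)\|\le2n\|\delta\|/\chi$. It also gives $y(t,\lambda)\ge\lambda M^tx\ge\lambda\chi(\min_jx_j)\one$. Thus there is a moderate $Y\ge1$, independent of $N$, with
\[
Y^{-1}\one\le y(t,\lambda)\le y(t,1)\le Y\one.
\]
Choose $N$ of order $\eta^{-1}\ln(Y^{2d}/\eta)$ with $\lambda^NY^{2d}\le\eta$. Let $E(t,z)$ collect the terms of degree above $N$ in $G(y(t,z))$, so that $y(t+1,z)=F(y(t,z))-E(t,z)$. All coefficients are nonnegative, whence
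\[
E(t,\lambda)\le\lambda^NG(Y\one)\le\lambda^NY^{2d}G(Y^{-1}\one)\le\eta\,G(y(t,\lambda)).
\]
Combining this with \eqref{eq:scale},
\[
F(\lambda y(t,\lambda))\le\lambda My(t,\lambda)+\lambda^2G(y(t,\lambda))\le\lambda y(t+1,\lambda).
\]
Since $\lambda y(0,\lambda)=\lambda^2x$, induction gives $F^T(\lambda^2x)\le\lambda(1+\eta)\delta<\delta$.
\end{proof}

Next, the coefficients vary slowly at late times. Write $\Delta c(t)=c(t+2)-c(t)$.

\begin{lemma}\label{lem:smooth}
There is $K\ge\max\{1,\|x\|\}$ with $\log K\le\poly(L,1/\eps)$ such that, for $m\le N$, $t\ge1$ and $p\ge0$,
\[
\|\Delta^pc_m(t)\|\le K\,p!\,(4\kappa/t)^p.
\]
\end{lemma}
\begin{proof}
Choose a unitary $U$ with $U^*MU$ upper triangular, and put $\hat F(v)=U^*F(Uv)$. Consider the complex polynomials in $v_1,\dots,v_n$ of degree at most $N$ without constant term, with the $\ell^1$ norm of coefficients. Let $\mathcal C$ send $\phi$ to $\phi\circ\hat F$ truncated at degree $N$. The $i$-th entry of $c_m(t)$ is the degree-$m$ part of $\mathcal C^t[(Uv)_i]$, evaluated at $v=U^*x$. Thus
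\begin{equation}\label{eq:carl}
\|\Delta^pc_m(t)\|\le n(1+n\|x\|)^N\|\mathcal C^t(\mathcal C^2-I)^p\|_1.
\end{equation}

In the monomial basis, split $\mathcal C=\Lambda+\mathcal N$ into its diagonal and off-diagonal parts. The diagonal entries are nonempty products of eigenvalues of $M$. They have modulus at most $\rho$, and they satisfy \eqref{eq:kappa}, because
\[
|1-\mu_1^2\mu_2^2|\le|1-\mu_1^2|+|\mu_1|^2|1-\mu_2^2|\le\kappa(1-|\mu_1\mu_2|^2)
\]
whenever $\mu_1$ and $\mu_2$ do. Give $v_j$ the weight $n+j$. Every monomial of $\hat F_j$ other than $v_j$ has larger weight, so $\mathcal N$ strictly increases weight. Weights are at most $2nN$, and therefore
\[
(z-\mathcal C)^{-1}=\sum_{l=0}^{2nN}\big[(z-\Lambda)^{-1}\mathcal N\big]^l(z-\Lambda)^{-1}.
\]
The norm is submultiplicative on products of polynomials, so $\|\mathcal N\|_1\le2^{N\poly(L)}$.

Let $\Gamma$ be the boundary of the union of the discs of radius $\gamma/8$ about the diagonal entries. Its length is at most $(N+1)^n$, and the resolvent has norm at most $2^{\poly(L,N)}$ on it. Each $z\in\Gamma$ has $|z|<1$, and for some diagonal entry $\mu$,
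\[
|z^2-\mu^2|\le\gamma/4\le(1-|\mu|^2)/4.
\]
With $u=1-|z|$, it follows that $|1-z^2|\le\frac43(\kappa+\frac14)(1-|z|^2)\le4\kappa u$. Hence
\[
|z^t(z^2-1)^p|\le e^{-tu}(4\kappa u)^p\le p!\,(4\kappa/t)^p.
\]
Cauchy's formula on $\Gamma$ and \eqref{eq:carl} finish the proof.
\end{proof}

\begin{lemma}\label{lem:compute}
For any $b\ge1$, the vectors $c_1(T),\dots,c_N(T)$ can be computed with error at most $2^{-b}$ in time $\poly(L,\kappa,1/\eps,b)$.
\end{lemma}
\begin{proof}
\emph{Approximation.} Partition $\{0,\dots,T\}$ into consecutive intervals $[t_0,t_0+\lfloor t_0/(4\kappa)\rfloor]$, cutting the last at $T$. There are $J=O(\kappa\log(T+2))$ of them. A \emph{block} is the set of even points, or of odd points, of an interval. For $p\ge1$, let $\mathcal S_p$ be the space of vector sequences that are polynomials of degree below $p$ on each block. We always represent them with degree below the size of the block.

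The points of a block have the form $t_1+2u$ with $t_1\ge t_0$ and $0\le u\le t_0/(8\kappa)$. For $t_0\ge1$, Newton's forward difference formula with $p$ terms approximates $c_m$ there with error at most
\[
\binom up\max_{t\ge t_0}\|\Delta^pc_m(t)\|\le K2^{-p}.
\]
For $t_0=0$ the block is a single point. So $c_m$ is within $K2^{-p}$ of $\mathcal S_p$ in the supremum norm. Let $\Pi$ be the $\ell^2$-orthogonal projection onto $\mathcal S_p$. It acts entrywise, and its norm for the supremum norm is at most $\sqrt{T+1}$, \emph{independently of $p$}.

\emph{Algorithm.} For $m=1,\dots,N$, define $u_m$ by $u_m(0)=c_m(0)$ and
\[
u_m(t+1)=Mu_m(t)+g_m(t),\quad g_m=G_m(\tilde c_1,\dots,\tilde c_{m-1}).
\]
Compute $\tilde c_m\in\mathcal S_p$ within $2^{-p}$ of $\Pi u_m$, with coefficients that are integer multiples of $2^{-p}/(p(T+1)^p)$. Output the $\tilde c_m(T)$.

\emph{Error.} Let $E_m$ be the largest error of $\tilde c_1,\dots,\tilde c_m$ on $\{0,\dots,T\}$, with $E_0=0$. Suppose $E_{m-1}\le1$. By Lemma~\ref{lem:smooth}, the arguments of $G_m$ have norm at most $K+1$. There $G_m$ has Lipschitz constant at most $K_1=dN^d(K+1)^d\|G(\one)\|$. Since $M\ge0$, the sequence $u_m-c_m$ is bounded by $\|(I-M)^{-1}\|K_1E_{m-1}$. The identity
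\[
\tilde c_m-c_m=(\tilde c_m-\Pi u_m)+\Pi(u_m-c_m)+(\Pi c_m-c_m)
\]
now gives $E_m\le K_2(E_{m-1}+2^{-p})$. Here $K_2\ge1$ does not depend on $p$, and $\log K_2\le\poly(L,1/\eps)$. Any $p\ge b+N\log_2(2K_2)$ yields $E_m\le(2K_2)^m2^{-p}\le2^{-b}$ by induction. So $p$ can be taken polynomial.

\emph{Cost.} The values of $\tilde c_m$ are bounded by $K+1$. By Lagrange interpolation, its coefficients are bounded by $p(K+1)(T+1)^p$. They thus have polynomial length, uniformly in $m$. So $g_m\in\mathcal S_{dp}$ is obtained exactly in polynomial time, by multiplying polynomials in $t$ and $z$.

On an interval starting at $t_0$, write $g_m(t)=P(t)+(-1)^tQ(t)$ with polynomials $P,Q$. As $\pm I-M$ are invertible, the equation $q(t+1)=Mq(t)+g_m(t)$ has a solution of the same form and degree bound. It is found from a block triangular rational linear system. Then
\[
u_m(t)=q(t)+M^{t-t_0}\big(u_m(t_0)-q(t_0)\big)
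\]
holds up to and including the start of the next interval.

To obtain $\Pi u_m$, we need the Gram matrix of the monomials on each block and their inner products with $u_m$. These involve only ordinary power sums and the sums
\[
\sum_{u=0}^lu^jM^{2u}=W(0)-M^{2l+2}W(l+1).
\]
Here $W$ is the matrix polynomial with $W(u)-M^2W(u+1)=u^jI$, found by another triangular system. Thus the coefficients of $\Pi u_m$ result from polynomially many sums and products, of polynomial formal degree. Their inputs are rationals of polynomial length and $O(J)$ powers of $M$ with exponents at most $T+2$. Polynomially many correct bits of these powers therefore suffice. Repeated squaring with rounding supplies them, since $\|M^t\|\le\|(I-M)^{-1}\|$ for all $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}, part 2)]
By Lemma~\ref{lem:compute}, compute $\tilde y$ with $|\tilde y-y(T,1)|\le\eta\delta/2$. Accept exactly when $\tilde y\le(1+\eta/2)\delta$. If $x\in\lambda^2\D\subseteq\D_T$, then $y(T,1)\le F^T(x)<\delta$, and the test accepts. If it accepts, then $\lambda^2x\in\D$ by Lemma~\ref{lem:trunc}. This is \eqref{eq:test}.
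\end{proof}

\begin{cor}\label{cor:fptas}
Let $\rho<1$ and let Assumption~\ref{ass} hold. If $M$ has real spectrum, in particular if it is symmetric, then $\hat r$ is computable in time $\poly(L,1/\eps)$. The same holds if $M_{ii}\ge1/2$ for all $i$.
\end{cor}
\begin{proof}
For real spectrum take $\kappa=1$. In the second case, $M-I/2$ is nonnegative with spectral radius $\rho-1/2$. So $|\mu-1/2|\le1/2$, which means $1-\operatorname{Re}\mu\le1-|\mu|^2$. Lemma~\ref{lem:ks} gives $|1-\mu|\le n(1-\operatorname{Re}\mu)$. Hence $\kappa=2n$ satisfies \eqref{eq:kappa}.
\end{proof}

\begin{remark}
An Euler discretization has $A_1=I+hB$, and the diagonal condition holds once $h\max_i|B_{ii}|\le1/2$. Assumption~\ref{ass} then only asks that the pairwise graph be strongly connected. Provided $\rho<1$, the cost is polynomial in the bit length of $h$, although $\gamma=O(h)$.
\end{remark}

\section{Limits of computation}
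The strong exponential time hypothesis (SETH) \cite{ip} implies that, for no $\zeta>0$, satisfiability of CNF formulas with $m$ variables and $c$ clauses is decidable in time $2^{(1-\zeta)m}\poly(m,c)$. We also use H\aa stad's theorem \cite{hastad}. For formulas with three distinct variables per clause, it is NP-hard to distinguish satisfiable ones from those in which no assignment satisfies more than $9/10$ of the clauses.

\begin{thm}\label{thm:hard}
Consider only systems whose tensors are nonnegative and irreducible, with all row sums of $A_1$ below one.
\begin{enumerate}
\item For $d=2$, approximating $r(\xi)$ within any fixed factor is NP-hard. Under SETH, it is impossible in time $\gamma^{-(1-\zeta)}\poly(L)$ for any $\zeta\in(0,1)$.
\item For some fixed $d$ and symmetric $A_1$, relative accuracy $\eps$ is impossible in time $\poly(L,\log(1/\eps))$ unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
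\end{thm}
\begin{proof}
In both parts we build a map $F_0$ with nonnegative coefficients and set
\[
f=F=F_0+\nu\,\omega\one,\qquad\omega(x)=\sum_{j=1}^n\sum_{i=1}^dx_j^i.
\]
For $\nu>0$ all tensors are irreducible.

1) We use the prime cycles of Stockmeyer and Meyer \cite{sm} and the grouping of variables from \cite{pw}. Take a CNF formula with $m$ variables and $c$ clauses, repeating clauses so that $c\ge2$ is a power of two. Split the variables into $g$ groups of size at most $b=\lceil m/g\rceil$, and choose distinct primes $p_1,\dots,p_g\ge2^b$. Label the residues modulo $p_i$ by assignments of group $i$, using every assignment. Put $P=\prod_ip_i$ and $h=1/(2P)$. By the Chinese remainder theorem, the times $0\le t<P$ encode all assignments.

The nodes of $F_0$ form layers $0,\dots,\ell$, where $\ell=1+\log_2c$. Layer $0$ consists of the cycles $x_{i,j+1}^+=(1-h)x_{i,j}$, with $j$ taken modulo $p_i$. Layer $1$ has one node per clause, updated to the sum of the squares of the $x_{i,j}$ whose labels satisfy that clause. The other layers form a binary tree of products of the clause nodes, with root $o$. One further node obeys $z^+=z^2+o^2$.

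Fix an integer $S>2$. Put $H_0=S$ and $H_{l+1}=4nH_l^2$, so that $H=H_\ell\le(4nS)^{2c}$. Let $\sigma=1/(8H)$ and $\nu=h\sigma/(4nH^2)$. Let $\xi$ equal $1$ at the nodes $(i,0)$ and $\sigma$ elsewhere. The row sums of $A_1$ are at most $1-h/2$, so $\gamma\ge1/(4P)$. Also $L\le\poly(n)$ for fixed $S$.

Suppose that time $t<P$ encodes a satisfying assignment, and start from $2\xi$. At that time the nodes $(i,t)$ are at least $2(1-h)^P\ge1$. Then $o\ge1$ at time $t+\ell$, and $z\ge1$ ever after. Hence $r(\xi)\le2$.

Suppose that the formula is unsatisfiable. Call $(i,j)$ true at time $t\in\mathbb Z$ if $t\equiv j\pmod{p_i}$. Propagate truth with unit delay, reading sums as OR and products as AND. The root is never true. In layer $l$, let $w(t)$ equal $H_l$ at true nodes and $\sigma H_l$ at false ones, and let it equal $1/8$ at $z$. Then $F_0(w(t))=(1-h)w(t+1)$ on layer $0$, and $F_0(w(t))\le w(t+1)/4$ elsewhere. The entries of $w$ lie in $[\sigma,H]$, so $\nu\omega(w(t))\le h\sigma/2$. Thus
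\[
F(w(t))\le(1-h/2)w(t+1).
\]
By \eqref{eq:scale}, $w(0)\in\D$. Since $S\xi\le w(0)$, we get $r(\xi)\ge S$.

As $S$ is arbitrary, $g=m$ and the first $m$ primes give NP-hardness. For SETH, fix $g$ and take $p_i\in(2^{b+i-1},2^{b+i})$ by Bertrand's postulate. Then $P=O(2^m)$ and $n=O(2^{m/g}+c)$. The supposed algorithm would decide satisfiability in time $2^{(1-\zeta+O(1/g))m}\poly(c)$, which contradicts SETH for large $g$.

2) Let $I_0=[0.005,0.01]$ and $I_1=[0.99,0.995]$. Fix a form
\[
B(p,q)=\sum_{l=0}^kb_l\binom klp^lq^{k-l},\qquad k\ge2,
\]
with rational $b_l\in[0,1]$, such that $\varphi(p)=B(p,1-p)$ maps each of $I_0,I_1$ over $I_0\cup I_1$. For this, take a Bernstein polynomial of high degree of a piecewise linear function equal to $0$ at the left endpoints and $1$ at the right endpoints. The map $\varphi:[0,1]\to[0,1]$ is $k$-Lipschitz.

Take a formula from H\aa stad's theorem, with $m$ variables. For each clause, sum the seven cubic monomials of its satisfying assignments, writing $p_j$ for true and $q_j$ for false. Let $\Phi(p,q)$ be the average over clauses. Then $\Phi(p,\one-p)$ is the expected fraction of satisfied clauses for independent variables with probabilities $p_j$. Put
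\[
h=\frac1{100(m+1)k^m},\quad\sigma=\frac{10^{-3}}{(4k)^{m+1}},\quad\alpha=\frac{\sigma h}4.
\]
Define $F_0$, with $1\le j\le m$, by
\begin{align*}
p_0^+&=(1-\alpha)\big((1-h)p_0+hq_0\big),\\
q_0^+&=(1-\alpha)\big(hp_0+(1-h)q_0\big),\\
p_j^+&=B(p_{j-1},q_{j-1}),\\
q_j^+&=(p_{j-1}+q_{j-1})^k-B(p_{j-1},q_{j-1}),\\
o^+&=\Phi(p,q),\qquad z^+=z^2+(o/0.98)^{50}.
\end{align*}
All coefficients are nonnegative, and $d=\max\{k,50\}$. With $\nu=\alpha/(n2^{d+3})$, the matrix $A_1$ is symmetric with row sums below one. Let $\xi$ equal $1$ at $p_0$ and $\sigma/2$ elsewhere.

Suppose that $s\in\{0,1\}^m$ satisfies the formula. Taking preimages successively gives $\theta\in I_1$ with $\varphi^j(\theta)\in I_{s_j}$ for $1\le j\le m$. Start from $(1+\sigma)\xi$. For $t\le2/h$ we have $(1+\sigma)(1-\alpha)^t\ge1$, so
\[
(p_0,q_0)(t)\ge(\theta_t,1-\theta_t),\qquad\theta_t=\tfrac12\big(1+(1-2h)^t\big).
\]
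The $\theta_t$ decrease from $1$ in steps of at most $h$, and $\theta_{1/h}<0.99$. So $|\theta_{t_*}-\theta|\le h$ for some $t_*\le1/h$. At time $t_*+m$ we have $(p_j,q_j)\ge(\pi_j,1-\pi_j)$, where $\pi_j=\varphi^j(\theta_{t_*+m-j})$. This is within $(m+1)hk^m=0.01$ of $I_{s_j}$, so $\Phi\ge0.98$. Then $z$ reaches $1$ and never falls below it. Hence $r(\xi)\le1+\sigma$.

Suppose that no assignment satisfies more than $9/10$ of the clauses. Put $u_j=4\sigma(4k)^j\le10^{-3}/k$ for $0\le j\le m$, and
\[
\mathcal K=\{x\ge0:\ p_j+q_j\le1+u_j\ \forall j,\ o\le0.92,\ z\le\tfrac12\}.
\]
The map $F_0$ sends $\mathcal K$ to points that satisfy these upper bounds with slack at least $\alpha$. This is clear for $j=0$. For the others, $(1+u_{j-1})^k\le1+u_j/2$, $\Phi\le0.9\cdot1.001^3<0.91$, and $z^+<0.3$. The perturbation adds at most $\alpha/4$ to each entry, so $F(\mathcal K)\subseteq(1-\alpha/4)\mathcal K$. By \eqref{eq:scale}, $\mathcal K\subseteq\D$. Since $(1+3\sigma)\xi\in\mathcal K$, we get $r(\xi)\ge1+3\sigma$.

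Accuracy $\eps\in(\sigma/2,\sigma]$ separates the two cases, and $\log(1/\eps)=O(m)$.
\end{proof}

\begin{remark}
These systems satisfy all hypotheses of \cite[Theorem 3]{cui}. Part 1) shows that the exponent of $\gamma$ in Theorem~\ref{thm:alg} is optimal under SETH, and that $\kappa$ cannot be dropped unless $\mathrm P=\mathrm{NP}$.
\end{remark}

\section{Feedback control strategies}
Let a polynomial feedback with parameter vector $u>0$ make every absolute closed-loop weight zero or a posynomial in $u$. For example, the feedback may reduce the weight of hyperedge $e$ to a fraction $u_e\in(0,1]$ of its value. Write $F_u$ and $\D(u)$ for the closed-loop objects. The convexity used for positive linear systems in \cite{ogura} carries over to $\D(u)$.

\begin{cor}
The set $\{(\log u,\log x):u>0,\ x>0,\ x\in\D(u)\}$ is convex.
\end{cor}
\begin{proof}
Each entry of $F_u^t(x)$ is zero or a posynomial in $(u,x)$. By H\"older's inequality, convergence to zero at two points implies convergence at their geometric means.
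\end{proof}

Maximizing the volume of a box in $\D(u)$, jointly over the box and the gains and under posynomial budget constraints, is therefore a convex problem in logarithmic variables.

\section{Numerical examples and further discussions}\label{sec:ex}
The example of \cite{cui} is $x_1^+=x_2^+=g(x)$, where
\[
g(x)=0.1(x_1+x_2)+x_1^2+x_1x_2+x_2^2.
\]
The region obtained there is $\|x\|<4/15$. After one step the state lies on the diagonal, where the map is $y\mapsto0.2y+3y^2$. Hence $\D=\{g(|x|)<4/15\}$. Along the axes this set extends beyond $0.468$, compared with $0.267$ for the square.

The gain can be arbitrarily large, even for squares. Let $\omega=x_1+x_2+x_1^2+x_2^2$ and $0<\nu\le0.1$, and consider
\[
x_1^+=\nu\,\omega(x),\qquad x_2^+=x_1x_2+\nu\,\omega(x).
\]
Any $b>0$ with $F(b)\le b$ has $b_1<1$. So no invariant box, including those of \cite{cui}, contains the unit square. On the other hand, $\delta=\one/2$ satisfies $F(\delta)\le0.8\delta$. For $\nu=10^{-8}$ one finds $F^2(50\cdot\one)\le(0.07,0.2)^\top<\delta$, so $r(\one)>50$. For every fixed $s$ we have $F^2(s\one)\to0$ as $\nu\to0$. Hence $r(\one)\to\infty$.

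\section{Conclusions}
Under Schur stability of $|A_1|$ and Assumption~\ref{ass}, the conservative regions of \cite{cui} can be replaced by estimates that converge geometrically to the largest sign-independent domain of attraction. Its largest box of a given shape can be approximated in time linear in $1/\gamma$, up to polynomial factors, and this exponent is optimal under SETH. When $|A_1|$ is symmetric or has diagonal at least $1/2$, there is a fully polynomial approximation scheme. We have not treated the cancellations available to a fixed signed system, nor running times without Assumption~\ref{ass}.

\end{document}
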